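# On-line Learning with Delayed Labels against Smoothed Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of delayed labels in binary on-line classification when each instance is drawn from a distribution of density at most $1/\sigma$ relative to a base measure. The instance space is finite, but no bound depends on its size. Suppose that $\sigma\le 1/2$ and that the learner knows the base measure, which is otherwise worst-case. For every class with at least two functions, a delay of $k$ changes the optimal expected number of mistakes in $T$ trials from $M$ to $\Theta(\min\{T,M+k\ell\})$. Here $\ell$ is the largest Littlestone dimension of the class on $\lfloor 1/\sigma\rfloor$ points. The characterization extends to noise, shifting targets, and arbitrary multi-sets of delays assigned after the labels are seen. For an unknown base measure and one noise-free target, we give an efficient transformation of any deterministic algorithm with worst-case mistake bound $M$. It makes $O(M+k\min\{M,1/\sigma\})$ expected mistakes against an oblivious adversary. Against an adaptive adversary, only the first term gains a logarithmic factor.

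## 1 Introduction

This paper studies on-line classification when labels arrive late. Mesterharm [1] gave two very different bounds for this problem. Suppose an algorithm makes $M$ mistakes with immediate feedback. If an adversary generates the instances, a delay of $k$ trials raises the bound to order $kM$, and this cannot be avoided. If a fixed distribution generates them, the bound only rises to about $M+k$. A shifting distribution costs a further $k\Psi$, where $\Psi$ is the total variational distance it travels.

Many problems fit neither case. The mix of messages that reaches a spam filter changes every day and reacts to the filter, so $\Psi$ grows linearly with time. Yet no sender has exact control over the stream. We would like to know how much of the mistake bound is multiplied by the delay in such a problem.

The standard model between the two cases is the smoothed adversary [5, 6]. It may pick a new distribution on every trial, as a function of the entire past, provided the density relative to a base measure $\mu$ is at most $1/\sigma$. At $\sigma=1$ this is a fixed distribution, and as $\sigma\to0$ it becomes an unrestricted adversary.

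Our main contribution is the cost of delay in this model, up to universal constants, for every binary class. Let $L_H(m)$ be the largest Littlestone dimension of a class $H$ on a set of at most $m$ instances. For $\sigma\le1/2$ and a worst-case base measure known to the learner, the optimal expected number of mistakes is

$$\Theta\big(\min\{T,\;M+k\,L_H(\lfloor1/\sigma\rfloor)\}\big).$$

Here $M$ is the optimum without delay, against a smoothed adversary that chooses consistent labels as it goes. Thus the delay multiplies only the complexity of the class on $1/\sigma$ points. For constant $\sigma$ it costs $O(k)$ mistakes, up to a constant factor on $M$, however large the class is and however fast the distribution moves. Theorem 2 gives the full statement, with noise, tracking, and a multi-set of delays as in [1]. It also lets the adversary choose each delay after seeing the instance and its label, which the distribution model of [1] forbids. The algorithm behind this result is not efficient.

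Our second contribution is an efficient transformation that needs no knowledge of $\mu$, $\sigma$, or the delays. It applies to one noise-free target. For a class of Littlestone dimension $L$, it pays $O(k\min\{L,1/\sigma\})$ for the delay, and we show that this term is necessary when $\sigma\le1/2$. For thresholds, knowing the base measure therefore lowers the delay term from order $k/\sigma$ to order $k\log(1/\sigma)$.

We know of no earlier analysis of delay against smoothed adversaries. Without delay, the model has been studied with a known base measure [5–7], with an unknown one [8, 9], and with general families of distributions [10]. The generic way to add delay is to run $k$ copies of an algorithm [3, 4]. For VC dimension $d$ and known $\mu$, this gives $O(kd\log(T/\sigma))$ mistakes. Our bound for constant $\sigma$ is $O(d\log T+k)$. Separate additive delay terms are known for several bandit problems [11–13]. Those terms still include the full-information cost of delay against an adversary, which is the cost we reduce.

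## 2 Notation

Let $X$ be a finite set, and let $H\subseteq\{-1,1\}^X$ contain at least two functions. For $V\subseteq H$, put $V_{x,y}=\{h\in V:h(x)=y\}$. For $Z\subseteq X$, let $\mathrm{Ldim}(V|Z)$ be the Littlestone dimension [2] of $V$ restricted to $Z$. This is the largest depth of a complete binary tree with nodes in $Z$ such that every path is consistent with some function in $V$. Define

$$L_H(m)=\max_{|Z|\le m}\mathrm{Ldim}(H|Z).$$

Let $\mathcal U$ be a nonempty closed set of distributions on $X$. There are $T$ trials. On trial $t$, the adversary picks $\nu_t\in\mathcal U$, and $x_t$ is drawn from $\nu_t$. The algorithm sees $x_t$ and predicts. The adversary picks $y_t$ without seeing this prediction. It then releases any outstanding labels it likes, together with their trial numbers. Its choices may depend on everything that came before.

The labels must be *$(q,\eta)$-consistent*. This means that the trials can be split into at most $q$ intervals, each with a target in $H$, so that at most $\eta$ labels disagree with their targets. The adversary need not fix the targets in advance. We take $1\le q\le T$.

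As in [1], trial $a$ has delay $d_a$ if its label is first available on trial $a+d_a$. The delays must form a sub-multi-set of a given multi-set $\mathcal D$ of elements of $\{1,2,\dots,\infty\}$, where $|\mathcal D|\ge T$. Let $N_\tau$ be the number of elements of $\mathcal D$ larger than $\tau$. Mesterharm's function $F(\mathcal D,C)$ is the length of the longest list from $\mathcal D$ whose $j$th entry is at least $\lceil j/C\rceil$. If $\mathcal D$ consists of infinitely many copies of $k$, then $F(\mathcal D,C)=kC$.

**Lemma 1.** *If $F(\mathcal D,C)<T$, then some integer $\tau\ge1$ satisfies $\tau C+N_\tau\le F(\mathcal D,C)$.*

*Proof.* Write $F=F(\mathcal D,C)$, and suppose that $\tau C+N_\tau\ge F+1$ for all $\tau\ge1$. This also holds for $\tau=0$, because $|\mathcal D|\ge T$. Fill a list of length $F+1$ from the end. Position $j$ needs an element larger than $\tau=\lceil j/C\rceil-1$. There are at least $F+1-\tau C\ge F+2-j$ such elements, and only $F+1-j$ have been used. The list can therefore be completed, which contradicts the definition of $F$. □

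A distribution $\nu$ is *$\sigma$-smooth* relative to $\mu$ if $\nu(x)\le\mu(x)/\sigma$ for all $x$. Throughout, $m=\lfloor1/\sigma\rfloor$.

Let $\mathrm{Opt}(\mathcal U,T)$ be the minimax expected number of mistakes, over randomized algorithms, when $q=1$, $\eta=0$, and every delay is 1. Let $\mathrm{Opt}_\sigma(T)$ be its supremum over $\mu$ when $\mathcal U$ is the set of $\sigma$-smooth distributions. Define $\mathrm{Opt}_\sigma(T,q,\eta,\mathcal D)$ in the same way for the general problem. In these definitions the algorithm knows $\mu$ and the parameters. All constants in $O$, $\Omega$, and $\Theta$ are universal.

## 3 Instances Generated with a Known Base Measure

We prove the upper-bound for any known family $\mathcal U$. The following object measures the freedom that the adversary has on a single trial.

**Definition 1.** A *menu* for $\mathcal U$ is a random nonempty set $Z\subseteq X$ such that $\Pr[Z\cap E\ne\emptyset]\ge\nu(E)/2$ for all $E\subseteq X$ and $\nu\in\mathcal U$.

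The set $X$ is always a menu. For a finite family, one point drawn from each member is a menu. For the $\sigma$-smooth family, $m$ independent points from $\mu$ form a menu. To see this, let $p=\nu(E)$, so that $\mu(E)\ge p/(m+1)$. By concavity in $p$, the points meet $E$ with probability at least

$$1-\Big(1-\frac p{m+1}\Big)^m\ \ge\ p\Big(1-\Big(\frac m{m+1}\Big)^m\Big)\ \ge\ \frac p2 .$$

We also need to let the adversary pass. Fix $x_0\in X$. Let $\mathcal U^\circ$ contain every distribution $\nu'$ for which some $\nu\in\mathcal U$ satisfies $\nu'(x)\le\nu(x)/2$ for all $x\ne x_0$.

Before giving the algorithm, we relate mistake bounds to a quantity that behaves well under convex combinations. Let $e_x$ be the unit vector of $x$. For $\theta\in\mathbb R^X$, define $R_0(\theta)=\max_{h\in H}\langle\theta,h\rangle$ and

$$R_j(\theta)=\max_{\nu\in\mathcal U}\ E_{x\sim\nu}\max\Big\{R_{j-1}(\theta),\ \frac{R_{j-1}(\theta+e_x)+R_{j-1}(\theta-e_x)}2-\frac18\Big\}.\tag{1}$$

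This is a sequential Rademacher complexity with an offset, in the spirit of [5, 15].

**Definition 2.** A *rank* for $\mathcal U$ assigns a number $r_j(V)\ge0$ to each $j\ge0$ and each nonempty $V\subseteq H$, and is nondecreasing in $V$. Put $r_j(\emptyset)=-\infty$. Call $x$ *balanced* for $(V,j)$ if $r_{j-1}(V_{x,y})>r_{j-1}(V)-1$ for both labels $y$. For all $j\ge1$, nonempty $V$, and $\nu\in\mathcal U$, we require

$$\nu\{x:x\text{ is balanced for }(V,j)\}\le r_j(V)-r_{j-1}(V).$$

The next proof weights version spaces exponentially in their rank. Auer and Long [16] used such weights with the Littlestone dimension.

**Lemma 2.** *Let $r$ be a rank. If $H$ can be partitioned into at most two sets $V$ with $r_n(V)\le\rho$, then $R_n(0)\le39\rho+6$.*

*Proof.* By (1), $R_n(0)$ is the value of the following process. In each of $n$ steps, a player picks $\nu\in\mathcal U$, sees $x\sim\nu$, and decides whether to select it. Each selected point $z_i$ then gets a fair random sign $\varepsilon_i$. If $\kappa$ points are selected, the payoff is $\max_h\sum_i\varepsilon_ih(z_i)-\kappa/8$. Fix an optimal player.

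Refine the given partition of $H$ according to the values on the points selected so far. With $j$ steps left, define

$$Q=\sum_V128^{\,r_j(V)}\exp\Big(\frac18\sum_i\varepsilon_iV(z_i)-\frac\kappa{64}\Big).$$

The sum is over the cells $V$, and $V(z_i)$ is the common value of the cell at $z_i$.

We claim that $Q$ is a supermartingale. Consider one cell $V$, put $\alpha=r_{j-1}(V)$, and factor out its current exponential term. If the next point $x$ is not selected, the cell contributes $128^\alpha$. If $x$ is selected, the expected contribution of its subcells is

$$\big(128^{\,r_{j-1}(V_{x,1})}+128^{\,r_{j-1}(V_{x,-1})}\big)\cosh(1/8)\,e^{-1/64}.$$

Since $\cosh(1/8)\le e^{1/128}$, this is at most $2\cdot128^\alpha$. If $x$ is not balanced, it is at most $128^\alpha(1+1/128)e^{-1/128}\le128^\alpha$. Averaging over $x$ gives at most $128^\alpha(1+r_j(V)-\alpha)\le128^{\,r_j(V)}$, which proves the claim.

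Initially $Q\le2\cdot128^\rho$. At the end, $Q\ge\exp(\text{payoff}/8)$. Jensen's inequality gives $R_n(0)\le8\ln(2\cdot128^\rho)\le39\rho+6$. □

**Lemma 3.** *Let $Z_1,\dots,Z_n$ be independent copies of a menu, and let*

$$M_n=\min\big\{\mathrm{Opt}(\mathcal U^\circ,n),\ E\,\mathrm{Ldim}(H|Z_1\cup\dots\cup Z_n)\big\}.$$

*Then $R_n(0)\le234M_n+6$.*

*Proof.* We construct one rank for each term. The first counts fair-coin labels, as the randomized Littlestone dimension does [17]. Put $S_j(\emptyset)=-\infty$. For nonempty $V$, put $S_0(V)=0$ and

$$S_j(V)=\frac{S_{j-1}(V)}2+\frac12\max_{\nu\in\mathcal U}E_{x\sim\nu}\max\Big\{S_{j-1}(V),\ 1+\frac{S_{j-1}(V_{x,1})+S_{j-1}(V_{x,-1})}2\Big\}.$$

By induction, $S_j$ is nonnegative on nonempty sets and nondecreasing in $V$. Take $r=3S$. At a balanced point, the second entry of the inner maximum exceeds the first by more than $2/3$. Hence $S_j(V)-S_{j-1}(V)$ is at least one third of the probability of the balanced points, and $r$ is a rank.

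Now let an adversary start from a nonempty $V=H_{x_0,y}$. With $j$ trials left, it takes the maximizing $\nu$. Each $x$ for which the second entry is strictly larger is presented with probability $\nu(x)/2$. Such a point gets a fair-coin label, and $V$ is restricted accordingly. With the remaining probability, the adversary presents $x_0$ with label $y$.

This adversary uses distributions in $\mathcal U^\circ$ and keeps $V$ nonempty. It tosses $S_n(H_{x_0,y})$ coins in expectation, and any algorithm errs on each coin with probability $1/2$. Therefore $r_n(H_{x_0,y})\le6\,\mathrm{Opt}(\mathcal U^\circ,n)$. Apply Lemma 2 to the partition of $H$ by the value at $x_0$.

For the second term, take $r_j(V)=4E\,\mathrm{Ldim}(V|Z_1\cup\dots\cup Z_j)$. Let $Y=Z_1\cup\dots\cup Z_{j-1}$. Let $E_Y$ be the set of $x$ such that both $V_{x,y}$ are nonempty and have the same dimension on $Y$ as $V$. By Markov's inequality, a balanced $x$ lies in $E_Y$ with probability at least $1/2$. Given $Y$, the menu $Z_j$ meets $E_Y$ with probability at least $\nu(E_Y)/2$. When it does, the dimension of $V$ increases by at least one. Hence $r$ is a rank, and Lemma 2 applies again. □

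### 3.1 Algorithm

Let $K$ be the convex hull of $H$. The algorithm picks a point of $K$ by maximizing the sum of two concave potentials, minus the loss on the labels it has received. The first potential controls the mistakes it would make without delay. The second stops its hypothesis from changing often on sets that the adversary can hit. Adding a second regularizer to absorb delay is an idea from bandit learning [11]. Obtaining a regularizer as the conjugate of a martingale quantity follows [14].

Fix a menu $Z$ and an integer $\ell\ge1$ with $E\,\mathrm{Ldim}(H|Z)\le\ell$. For each value of $Z$, let $R^Z_j$ be defined by (1) for the family of point masses on $Z$. Put $R^Z=\sup_jR^Z_j$. For $g\in K$, define

$$U_j(g)=\inf_\theta\big(R_j(\theta)-\langle\theta,g\rangle\big),\qquad P(g)=E_Z\inf_\theta\big(R^Z(\theta)-\langle\theta,g\rangle\big).$$

Let $\psi(u)=\max\{0,|u|/2-1/8\}$.

**Lemma 4.** *The functions $U_j$ and $P$ are concave and upper semicontinuous on $K$. They satisfy $0\le U_{j-1}\le U_j\le R_j(0)$ and $0\le P\le45\ell$. For every $\nu\in\mathcal U$, all $g,g'\in K$, and every family $(g_x)_{x\in X}$ in $K$,*

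$$U_j\Big(E_{x\sim\nu}\frac{g+g_x}2\Big)\ge E_{x\sim\nu}\Big[\frac{U_{j-1}(g)+U_{j-1}(g_x)}2+\psi\big(g(x)-g_x(x)\big)\Big],\tag{2}$$

$$P\Big(\frac{g+g'}2\Big)\ge\frac{P(g)+P(g')}2+\frac1{16}\,\nu\{x:|g(x)-g'(x)|\ge1/2\}.\tag{3}$$

*Proof.* An infimum of affine functions is concave and upper semicontinuous, and so is a finite average of such infima. We have $R_j(\theta)\ge R_{j-1}(\theta)\ge\langle\theta,g\rangle$, which gives nonnegativity and monotonicity. The upper-bounds come from $\theta=0$. For point masses on $Z$, the function $\mathrm{Ldim}(V|Z)$ is a rank, because no point of $Z$ is balanced. Lemma 2 therefore gives $R^Z(0)\le39\,\mathrm{Ldim}(H|Z)+6$, and so $P\le45\ell$.

For (2), use $R_{j-1}(\theta')\ge U_{j-1}(f)+\langle\theta',f\rangle$ with $f=g$ and with $f=g_x$. The first entry of the inner maximum in (1) is at least

$$\frac{U_{j-1}(g)+U_{j-1}(g_x)}2+\Big\langle\theta,\frac{g+g_x}2\Big\rangle .$$

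For the second entry, pair $\theta+e_x$ with whichever of $g,g_x$ is larger at $x$, and pair $\theta-e_x$ with the other. This gives the same bound plus $|g(x)-g_x(x)|/2-1/8$. Average over $x$, subtract the inner product, and take the infimum over $\theta$.

For (3), letting $j\to\infty$ in (1) shows that $R^Z(\theta)\ge\frac12(R^Z(\theta+e_x)+R^Z(\theta-e_x))-\frac18$ for every $x\in Z$. Suppose $Z$ contains a point where $|g-g'|\ge1/2$. The same pairing shows that the term for $Z$ at the midpoint exceeds its average at $g$ and $g'$ by at least $1/8$. For every other $Z$, the excess is nonnegative by concavity. Definition 1 finishes the proof. □

The algorithm has two integer parameters, a length $n$ and a delay scale $\tau\ge1$. Let $\mathrm{err}_a(g)=(1-y_ag(x_a))/2$, which lies in $[0,1]$. For $0\le t\le n$ and a set $A$ of trials, define

$$J_t(g,A)=U_{n-t}(g)+\tau P(g)-\sum_{a\in A}\mathrm{err}_a(g),\qquad\Phi_t(A)=\max_{g\in K}J_t(g,A).$$

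The maximum exists by Lemma 4. The pseudo-code is in Fig. 1.

> **Initialization**
> $t\leftarrow0$ and $A\leftarrow\emptyset$.
>
> **Trials** (at most $n$)
> $t\leftarrow t+1$.
> $g_t\leftarrow$ a maximizer of $J_t(\cdot,A)$ over $K$.
> *Instance:* $x_t$.
> *Prediction:* $1$ if $g_t(x_t)\ge0$, and $-1$ otherwise.
> *Update:* add to $A$ every trial whose label has just been released.

**Fig. 1.** Delayed on-line algorithm *Steady*$(n,\tau)$

### 3.2 Upper-bound on Mistakes

Call a trial *late* if its delay exceeds $\tau$. Let $\Gamma=R_n(0)+45\tau\ell$.

**Lemma 5.** *Consider a run of Steady$(n,\tau)$ that may be stopped between trials, based on the past. Let $\Lambda$ be the number of late trials in the run. Let $\eta'$ be the least number of its labels that disagree with a single $h\in H$. The expected number of mistakes is at most $24\,E[\Gamma+\eta'+\Lambda]$.*

*Proof.* The algorithm is deterministic, so we may fix the adversary's coins. Let $t^*$ be the length of the run. For sets $A,A'$ of trials in the run and $t\le t'$, Lemma 4 gives

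$$-\eta'\le\Phi_t(A)\le\Gamma,\qquad\Phi_{t'}(A')\le\Phi_t(A)+|A\setminus A'|.\tag{4}$$

Let $A_t$ be the set used by the algorithm on trial $t$. Let $B_t$ consist of $A_t$ and all trials $a$ with $t-\tau<a<t$. Let $g'_t$ maximize $J_t(\cdot,B_t)$. The algorithm does not know $g'_t$, but $g'_t$ is determined before $x_t$ is drawn.

Call trial $t$ *weak* if $y_tg'_t(x_t)\le1/2$, and *stale* if $|g_t(x_t)-g'_t(x_t)|\ge1/2$. A mistake implies $y_tg_t(x_t)\le0$, so every mistake is weak or stale.

First we count weak trials. Condition on the past, so that $y_t$ is a function of $x_t$. For each value $x$ of $x_t$, let $g_x$ maximize $J_t(\cdot,B_t\cup\{t\})$. Evaluate $J_{t-1}(\cdot,B_t)$ at $E_{x\sim\nu_t}(g'_t+g_x)/2$. By (2), the concavity of $P$, and the linearity of the loss,

$$\Phi_{t-1}(B_t)\ge E_x\Big[\frac{\Phi_t(B_t)+J_t(g_x,B_t)}2+\psi\big(g'_t(x)-g_x(x)\big)\Big].$$

We have $\Phi_t(B_t)\ge\Phi_t(B_t\cup\{t\})$ and $J_t(g_x,B_t)=\Phi_t(B_t\cup\{t\})+\mathrm{err}_t(g_x)$. Hence

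$$E_x\big[\Phi_{t-1}(B_t)-\Phi_t(B_t\cup\{t\})\big]\ge E_x\Big[\frac{\mathrm{err}_t(g_x)}2+\psi\big(g'_t(x)-g_x(x)\big)\Big].$$

The expression inside the right-hand expectation is nonnegative. On a weak trial, with $u=y_tg_x(x)$, it is at least

$$\frac{1-u}4+\max\Big\{0,\frac{u-3/4}2\Big\}\ge\frac1{16}.$$

The only possible element of $(B_t\cup\{t\})\setminus B_{t+1}$ is $t+1-\tau$, and only if that trial is late. By (4), the differences $\Phi_{t-1}(B_t)-\Phi_t(B_t\cup\{t\})$ therefore sum over $t\le t^*$ to at most $\Gamma+\eta'+\Lambda$. The event $t\le t^*$ is determined before $x_t$ is drawn. So the expected number of weak trials is at most $16\,E[\Gamma+\eta'+\Lambda]$.

Next we count stale trials. Let $p_t$ be the probability that trial $t$ is stale, given the past. Evaluate $J_t(\cdot,A_t)$ at $(g_t+g'_t)/2$. By (3), the concavity of $U_{n-t}$, and $A_t\subseteq B_t$,

$$\Phi_t(A_t)\ge\frac{\Phi_t(A_t)+J_t(g'_t,A_t)}2+\frac{\tau p_t}{16}\ge\frac{\Phi_t(A_t)+\Phi_t(B_t)}2+\frac{\tau p_t}{16}.$$

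Thus $\tau p_t\le8(\Phi_t(A_t)-\Phi_t(B_t))$.

In the sum of these differences, pair $\Phi_{t+\tau}(A_{t+\tau})$ with $-\Phi_t(B_t)$ whenever $t+\tau\le t^*$. By (4), such a pair contributes at most $|B_t\setminus A_{t+\tau}|$. This set contains only late trials $a$ with $t-\tau<a<t$, so all the pairs contribute at most $\tau\Lambda$. At most $\tau$ terms of each sign are left unpaired, and they contribute at most $\tau(\Gamma+\eta')$. Hence $\sum_{t\le t^*}p_t\le8(\Gamma+\eta'+\Lambda)$. Adding the two counts proves the lemma. □

**Theorem 1.** *Let $\mathcal U$ have a menu $Z$ with $E\,\mathrm{Ldim}(H|Z)\le\ell$, for an integer $\ell\ge1$. Let $n=\lfloor T/q\rfloor$, and let $M_n$ be as in Lemma 3. There is a deterministic algorithm, given $\mathcal U$, $T$, $q$, and $\mathcal D$, whose expected number of mistakes on $(q,\eta)$-consistent labels is*

$$O\big(qM_n+\eta+F(\mathcal D,q\ell)\big).$$

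*Proof.* Write $F=F(\mathcal D,q\ell)$. If $F\ge T$, there is nothing to prove. Otherwise, Lemma 1 gives $\tau\ge1$ with $\tau q\ell+N_\tau\le F$.

Run *Steady*$(n,\tau)$. Start a new run, ignoring all earlier trials, when either of the following occurs:

- The current run has lasted $n$ trials.
- Every $h\in H$ disagrees with more than $\Gamma$ of the labels released for the current run.

At most $2q$ runs end for the first reason. A run that ends for the second reason contains a change of target or more than $\Gamma$ noisy labels. Counting the last run, there are at most $3q+\eta/\Gamma$ runs.

At the start of the last trial of a run, some $h$ disagrees with at most $\Gamma$ of the released labels. Every other label of the run belongs to one of its last $\tau$ trials or to a late trial. Thus $\eta'\le\Gamma+\tau+\Lambda\le2\Gamma+\Lambda$.

Apply Lemma 5 to each run, conditioned on the history before it. The expected total is at most

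$$24\big(3\Gamma(3q+\eta/\Gamma)+2N_\tau\big)=216\,q\Gamma+72\eta+48N_\tau .$$

By Lemma 3, $q\Gamma\le234\,qM_n+6q+45\tau q\ell\le234\,qM_n+51F$. □

The algorithm does not use $\eta$. The proof also allows $\eta$ to be random, with its expectation in the bound.

### 3.3 Lower-bound on Mistakes

For smoothed adversaries, every term of Theorem 1 is needed for every class. The bound for the delay term repeats instances, as in [1, 3].

**Theorem 2.** *For every $H$ with at least two functions, every $\sigma\le1/2$, and all $T,q,\eta,\mathcal D$ as in Sect. 2,*

$$\mathrm{Opt}_\sigma(T,q,\eta,\mathcal D)=\Theta\Big(\min\Big\{T,\ q\,\mathrm{Opt}_\sigma(\lfloor T/q\rfloor)+\eta+F\big(\mathcal D,\,q\,L_H(m)\big)\Big\}\Big).$$

*The upper-bound is attained by a deterministic algorithm. The lower-bound holds for randomized algorithms and uses delays fixed in advance.*

*Proof.* For the upper-bound, use the menu of $m$ points from $\mu$, with $\ell=L_H(m)$. Since $\sigma\le1/2$, every distribution in $\mathcal U^\circ$ is $\sigma$-smooth relative to $(\mu+\delta_{x_0})/2$, where $\delta_{x_0}$ is the point mass at $x_0$. Therefore $M_n\le\mathrm{Opt}_\sigma(n)$, and Theorem 1 applies.

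For the lower-bound, it suffices to force each of the three terms separately, capped at $T$. In each case, any remaining trials are labeled by the last target.

For the first term, fix any delays and play $q$ consecutive games of length $\lfloor T/q\rfloor$, each with its own target. Given the history, the delayed algorithm acts in each game as a randomized algorithm for the problem without delay. For the second term, give the first $\min\{\eta,T\}$ trials fair-coin labels.

For the third term, let $\mu$ be uniform on a set of at most $m$ points on which $H$ has dimension $\ell=L_H(m)$. Every point mass on this set is $\sigma$-smooth. Take a list of length $\min\{T,F(\mathcal D,q\ell)\}$ as in the definition of $F$, and deal it cyclically into $q\ell$ piles. The $i$th element of each pile is at least $i$.

The adversary walks down a shattered tree of depth $\ell$ using fair coins, and does so $q$ times. Each node it visits gets one pile. The adversary presents the node once for each element of the pile, always with the label given by that node's coin. It assigns the delays in reverse order. The $i$th trial from the end of this block has delay at least $i$, so no label of the block is available during the block. Each of its predictions is therefore wrong with probability $1/2$. This forces $\min\{T,F(\mathcal D,q\ell)\}/2$ mistakes in expectation. □

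In particular, choosing delays after seeing the labels helps the adversary by at most a constant factor. We can also state the bound in terms of VC dimension. Let $\varphi_d(u)=\min\{u,d\}\log_2(2+u/d)$.

**Corollary 1.** *Let $\sigma\le1/2$, $q=1$, and $\eta=0$, and let every delay be $k$. In the worst case over classes of VC dimension at most $d$ and known base measures, the optimal expected number of mistakes is*

$$\Theta\big(\min\{T,\ \varphi_d(T/\sigma)+k\,\varphi_d(1/\sigma)\}\big).$$

*Proof.* By Sauer's lemma [21], the class has at most $\sum_{i\le d}\binom ji$ labelings of $j$ points. Hence $L_H(j)=O(\varphi_d(j))$. The upper-bound follows from Theorem 1, since $M_T\le L_H(mT)$.

For the lower-bound, we may assume $d\le T$, by replacing $d$ with $T$ if necessary. Let $H$ consist of $d$ independent thresholds on disjoint long lines, together with a point $x_0$ on which all functions agree. Spreading $m$ points evenly over $\min\{d,m\}$ lines gives $L_H(m)=\Omega(\varphi_d(m))$. By Theorem 2, it remains to bound $\mathrm{Opt}_\sigma(T)$ from below.

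Let $r=\max\{1,\lfloor\log_9(T/(d\sigma))\rfloor\}$. Let $\mu$ put half its mass on $x_0$, and spread the other half uniformly over $3^r-1$ points of each line. For each line, the adversary keeps an interval of thresholds, initially of length $3^r$. If the interval has length at least 3, the adversary marks a point that separates its first third from its last third. When a marked point appears, it gets a fair-coin label, and the consistent outer third is kept.

Until $dr/2$ coins have been tossed, at least $d/2$ points are marked, and their measure is at least $3^{-r}/4$. The adversary can therefore present a marked point with probability $p=\min\{1,3^{-r}/(4\sigma)\}$, and present $x_0$ otherwise. Since $r3^r\le9^r\le9T/(d\sigma)$, we have $Tp\ge\min\{T,dr/36\}$. The expected number of coins is $\Omega(\min\{T,dr\})$, and $dr=\Theta(\varphi_d(T/\sigma))$. □

The upper-bound of Corollary 1 extends to any measurable instance space when the target is fixed in advance. A class of finite VC dimension has a finite subset that approximates each of its functions up to $\mu$-measure $\sigma/T$ [22]. Use this subset as $H$, and use the finite partition it generates as $X$. The approximation adds at most one noisy label in expectation.

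## 4 Instances Generated with an Unknown Base Measure

In this section, the adversary chooses $\mu$ at the start and does not reveal it. We take $q=1$ and $\eta=0$. The adversary of Sect. 2 is called *adaptive*. An adversary is *oblivious* if, after it has chosen $\mu$, a target, and any other initial random values, the pairs $(x_t,d_t)$ are independent. A delay may still depend on its own instance and label.

A sequence of distributions that travels total variational distance $\Psi$ satisfies $\sum_x\max_t\nu_t(x)\le1+\Psi$. Taking $\mu$ proportional to $\max_t\nu_t$ shows that it is smooth with $1/\sigma\le1+\Psi$. The smoothness parameter can be far better than this. Alternating between two distributions gives $1/\sigma\le2$, while $\Psi$ grows linearly.

### 4.1 Algorithm

Let $B$ be a deterministic on-line algorithm that makes at most $M\ge1$ mistakes on every sequence consistent with a function in $H$. Unlike the bound used for shifting distributions in [1], this $M$ is a worst-case bound.

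The transformed algorithm stores a random half of the examples. It keeps $B$ consistent with them by replaying any that $B$ misclassifies. Replaying stored examples is known as instance recycling [18]. The pseudo-code is in Fig. 2.

> **Initialization**
> $t\leftarrow0$ and $W\leftarrow\emptyset$. Initialize $B$.
>
> **Trials**
> $t\leftarrow t+1$. Let $f_t$ be the current hypothesis of $B$.
> *Instance:* $x_t$.
> *Prediction:* $f_t(x_t)$.
> *Update:* mark trial $t$ as kept with probability $1/2$. Add to $W$ the example of every kept trial whose label has just been released. While $B$ misclassifies an example in $W$, update $B$ on the one with the smallest trial number.

**Fig. 2.** Delayed on-line algorithm *Replay-B*

Every update is a mistake of $B$ on a consistent sequence, so there are at most $M$ updates. The algorithm needs $O(MT)$ predictions of $B$ in total, and it has no parameters.

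### 4.2 Upper-bound on Mistakes

The main observation is that almost every kept mistake on $x$ happens just before the prediction at $x$ changes for the last time. We count these occurrences with two standard tools. One is a leave-one-out argument for stable compression schemes [20]. The other is the compression bound of [19], combined with the rejection-sampling coupling of [6, 7].

**Theorem 3.** *Let $\sigma\le1$ and $C=\min\{M,m\}$. For one noise-free target, the expected number of mistakes of Replay-B is at most*

1. *$2M+6F(\mathcal D,C)$ against an oblivious $\sigma$-smooth adversary;*
2. *$O\big(M\log(2T/\sigma)+F(\mathcal D,C)\big)$ against an adaptive $\sigma$-smooth adversary.*

*Proof.* We may assume $F(\mathcal D,C)<T$. Take $\tau$ from Lemma 1. Let $e(x)$ be the last $t<T$ with $f_t(x)\ne f_{t+1}(x)$, if there is one. Define

$$G_a=\{x:e(x)\text{ exists and }a\le e(x)<a+\tau\}.$$

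Each $x$ belongs to at most $\tau$ of these sets, so

$$\sum_a\mu(G_a)\le\tau.\tag{5}$$

Suppose a kept trial $a\le T-\tau$ is a mistake and is not late. Then $f_a(x_a)\ne y_a$, while $f_t(x_a)=y_a$ for all $t\ge a+\tau$. Hence $x_a\in G_a$. Let $Y$ be the number of kept trials $a$ with $x_a\in G_a$. Whether a trial is kept is independent of whether it is a mistake. The expected number of mistakes is therefore at most

$$2\big(E[Y]+\tau+N_\tau\big).\tag{6}$$

The hypothesis changes at most $M$ times. So at most $\tau M$ of the sets $G_a$ are nonempty, and $Y\le\tau M$.

First consider an oblivious adversary, and fix its initial choices. Let $G_a^-$ be the value of $G_a$ in the run where trial $a$ is not kept. This set is independent of $x_a$ and of the coin for trial $a$. If trial $a$ is kept but never used for an update, then removing it changes no update, and $G_a=G_a^-$. Therefore

$$\Pr[a\text{ is kept and unused, and }x_a\in G_a]\le\tfrac12E[\nu_a(G_a^-)]=E\big[\mathbf 1\{a\text{ is not kept}\}\,\nu_a(G_a)\big]\le\frac{E[\mu(G_a)]}\sigma .$$

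At most $M$ trials are used for updates, so (5) gives $E[Y]\le M+\tau/\sigma$. Together with $Y\le\tau M$ and $1/\sigma\le2m$, this gives $E[Y]\le M+2\tau C$. Part 1 follows from (6) and the choice of $\tau$.

Next consider an adaptive adversary. Fix its coins and those of the algorithm. Generate $x_a$ by drawing independent candidates $z_{a,1},z_{a,2},\dots$ from $\mu$. Accept a candidate $z$ with probability $\sigma\nu_a(z)/\mu(z)$, and let $x_a$ be the first one accepted. Each attempt succeeds with probability $\sigma$. Put $b=\lceil2\ln(2T)/\sigma\rceil$. Except with probability at most $1/T$, no trial needs more than $b$ candidates.

A *description* is a list of at most $M$ tuples $(a,i,y,t)$. Such a tuple says that $B$ is updated on $(z_{a,i},y)$, with $i\le b$, at the end of trial $t$. There are at most $(2bT^2+1)^M$ descriptions. Extend $B$ arbitrarily to inconsistent sequences. A description $\pi$ and the candidates it names then determine a sequence of hypotheses, and hence sets $G^\pi_a$ that satisfy (5).

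Let $Y_\pi$ count the trials $a$ that supply no candidate to $\pi$ and have $x_a\in G_a^\pi$. Condition on the candidates named by $\pi$. This fixes the sets $G^\pi_a$. For each trial that supplies none of these candidates, $x_a$ still has distribution $\nu_a$ given the past. Thus

$$E\big[2^{Y_\pi}\big]\le E\prod_a\big(1+\mu(G^\pi_a)/\sigma\big)\le e^{\tau/\sigma}.$$

Jensen's inequality gives

$$E\big[\max_\pi Y_\pi\big]\le M\log_2(2bT^2+1)+\frac{\tau}{\sigma\ln2}.$$

Outside the exceptional event, the actual run has a description, and $Y\le M+\max_\pi Y_\pi$. The exceptional event adds at most 1 to $E[Y]$. Combining this with $Y\le\tau M$ gives $E[Y]=O(M\log(2T/\sigma)+\tau C)$. Part 2 follows from (6). □

For example, let $B$ be the Perceptron algorithm on unit vectors with margin $\gamma$, so that $M=O(1/\gamma^2)$. With delay $k$, the adversarial bound of [1] is $O(k/\gamma^2)$. *Replay-B* makes $O(1/\gamma^2+k/\sigma)$ expected mistakes against an oblivious smoothed adversary.

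### 4.3 Lower-bound on Mistakes

**Theorem 4.** *Let $L$ be the Littlestone dimension of $H$, and let $\sigma\le1/2$. For every randomized algorithm that is not told $\mu$, some oblivious $\sigma$-smooth adversary forces*

$$\Omega\Big(\min\{L,\sqrt T\}+\min\big\{T,\,F(\mathcal D,\min\{L,m\})\big\}\Big)$$

*mistakes in expectation.*

*Proof.* We force the two terms separately. For the second term, choose in advance a uniformly random path in a shattered tree of depth $C=\min\{L,m\}$. Let $\mu$ be uniform on the nodes of this path. The point masses on these nodes are $\sigma$-smooth. Present the nodes in blocks, with delays dealt into $C$ piles as in Theorem 2. The algorithm does not see $\mu$, so each label is a fair coin throughout its block.

For the first term, choose a random path $z_1,\dots,z_n$ of depth $n=\min\{L,\lfloor\sqrt T\rfloor\}$. Let $\mu$ put half its mass on $z_1$ and spread the other half uniformly over the path. In the $i$th block of $n$ trials, present $z_i$ with probability $1/n$, and present $z_1$ otherwise. These distributions are $\sigma$-smooth. The point $z_i$ appears in its block with probability at least $1-1/e$. On its first appearance, its label is a fair coin. □

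Littlestone's standard optimal algorithm has $M=L$ [2]. For $\sigma\le1/2$ and $T\ge L^2$, Theorems 3 and 4 therefore show that the optimum against oblivious adversaries with an unknown base measure is

$$\Theta\big(\min\{T,\ L+F(\mathcal D,\min\{L,m\})\}\big).$$

Theorem 4 also shows that Theorem 2 needs the base measure to be known. Thresholds on $2^m-1$ points have $L=m$ and $L_H(m)=\lfloor\log_2(m+1)\rfloor$. Take delay $k$ and $T\ge km$. An algorithm that knows $\mu$ makes $O(m+k\log m)$ expected mistakes, while every algorithm that does not can be forced to make $\Omega(km)$.

## 5 Conclusion

We have identified the part of the mistake bound that a label delay multiplies against a smoothed adversary with $\sigma\le1/2$. With a known, worst-case base measure, it is the Littlestone dimension of the class on $\lfloor1/\sigma\rfloor$ points. This gives matching upper and lower bounds for every binary class, with noise, tracking, and any multi-set of delays. With an unknown base measure, one noise-free target, an oblivious adversary, and $T\ge L^2$, it is the smaller of $\lfloor1/\sigma\rfloor$ and the Littlestone dimension $L$.

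Two questions remain open. We do not know whether the logarithmic factor in the second part of Theorem 3 is necessary. We also do not know for which classes the bound of Theorem 2 can be attained efficiently.
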